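\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\perm}{perm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\title{Stability of the Marcus--Newman inequality and deterministic additive estimates of the permanent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The permanent of an $M\times M$ complex matrix $A$ is the mean of a Gaussian field estimator with second moment $\perm(AA^*)$. We prove that if $A$ has no zero row, then
\[
|\perm(A)|\le e^{-c\,\delta(A)}\sqrt{\perm(AA^*)} .
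\]
Here $c>0$ is absolute, and $2\delta(A)$ is the squared Frobenius distance from $A$, with its rows normalized, to the nearest permutation matrix with phases. We use this to estimate $\perm(A)$ deterministically to an additive error of $\epsilon\sqrt{\perm(AA^*)}$, with one singular value decomposition and $O(M^3+M\epsilon^{-O(1)})$ unit-cost operations. This error is at most the error $\epsilon\|A\|^M$ guaranteed by the randomized algorithm of Gurvits, and it can be exponentially smaller even after the best diagonal scaling. More generally, given a Gaussian embedding of $A$ with diagonal blocks $P$ and $Q$, we attain the error $\epsilon\sqrt{\perm(P)\perm(Q)}$ in polynomial time. This is done deterministically if $P$ or $Q$ is a diagonal matrix, and by sampling if one of them has condition number at most $2$.
\end{abstract}

\section{Introduction}

For an $M\times M$ complex matrix $A=(A_{ij})$, the permanent is the sum
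\begin{equation}
\perm(A)=\sum_{\pi}\prod_{i=1}^M A_{i\pi(i)}
\end{equation}
over the permutations $\pi$ of $\{1,\dots,M\}$. It counts perfect matchings in bipartite graphs, and it gives the amplitudes of linear optics \cite{AA}. Exact evaluation is $\#P$-hard \cite{V}, so one looks for approximations.

Multiplicative approximations are known for special classes. Nonnegative matrices have a randomized approximation scheme \cite{JSV}; see \cite{DJ,KLM} for recent deterministic results. For positive semidefinite matrices there is a randomized scheme when the condition number is at most $2$ \cite{B20}. Without that restriction the problem is NP-hard \cite{Me}, and the optimal factor is $e^{(\gamma+o(1))M}$, with $\gamma$ Euler's constant \cite{AE}. Diagonally dominant complex matrices are treated in \cite{B19,Man}.

For unrestricted matrices, the basic result is additive. We write $\|A\|$ for the operator norm.

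\begin{theorem}[Gurvits \cite{G}]\label{gurvits}
A randomized algorithm running in time $O(M^2/\epsilon^2)$ finds $\perm(A)$ to within $\epsilon\|A\|^M$ with probability at least $3/4$.
\end{theorem}

Aaronson and Hance \cite{AH} removed the randomness when $A$ is nonnegative and asked whether this can be done in general. Berkowitz and Devlin \cite{BD} studied when $|\perm(A)|$ can be comparable to $\|A\|^M$. For $\|A\|\le1$ and $\tau(A)=\sum_i(1-\max_j|A_{ij}|)$, they proved $|\perm(A)|\le2\exp(-\tau(A)^2/(10^5M))$, together with the bound $(M+6)\exp(-\sqrt{\tau(A)}/400)$ for real $A$. They conjectured a bound of the form $M^{O(1)}e^{-c\tau(A)}$.

Mukerji and Yang \cite{MY} proposed to replace $\|A\|^M$ by a quantity adapted to $A$. They realize $A$ as the covariance between the two halves of a Gaussian field. Adapting their term, we call a Hermitian matrix
\begin{equation}\label{emb}
C=\begin{bmatrix}P&A\\A^*&Q\end{bmatrix}\succeq0
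\end{equation}
a \emph{Gaussian embedding} of $A$. For real $A$, and with $P$ and $Q$ both diagonal, their sampling algorithm has error $\epsilon\,(3^M\prod_iC_{ii})^{1/2}$. They ask when such estimates improve on theorem \ref{gurvits}, and what other embeddings can achieve. The scale that belongs to an embedding is given by a classical inequality.

\begin{theorem}[Marcus and Newman \cite{MN}]\label{mn}
Every embedding \eqref{emb} satisfies $|\perm(A)|^2\le\perm(P)\perm(Q)$.
\end{theorem}

When $Q=I$, the smallest possible $P$ is $AA^*$. We therefore put
\[
\W(A)=\sqrt{\perm(AA^*)},\qquad\text{so that}\qquad|\perm(A)|\le\W(A)\le\|A\|^M .
\]
As we recall in section \ref{background}, $\W(A)^2$ is the exact second moment of an unbiased Gaussian estimator of $\perm(A)$.

In this work we show that this estimator has small relative variance only near permutation matrices, and that its guarantee can be matched without randomness on every input. If the rows $A_1,\dots,A_M$ of $A$ are nonzero, define
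\begin{equation}\label{delta}
\delta(A)=\min_\pi\sum_{i=1}^M\Big(1-\frac{|A_{i\pi(i)}|}{|A_i|}\Big),
\end{equation}
where $|A_i|$ is the Euclidean length. When the rows are unit vectors, $2\delta(A)$ is the squared Frobenius distance from $A$ to the set of permutation matrices with phases. Our first result is a stability theorem for the inequality $|\perm(A)|\le\W(A)$.

\begin{theorem}\label{stab}
There is an absolute constant $c_0\in(0,1]$ such that every square complex matrix $A$ without zero rows satisfies
\[
|\perm(A)|\le e^{-c_0\delta(A)}\,\W(A).
\]
\end{theorem}

The linear dependence on $\delta(A)$ is optimal (remark \ref{sharp}). No bound on the singular values of $A$ is assumed, and this is the main difficulty: after the rows are normalized, $\W(A)^2$ may be anywhere between $1$ and $M!$.

Our second result is the algorithm. As in \cite{MY}, operations on real numbers have unit cost, and a diagonalization costs $O(M^3)$. We use field operations, comparisons, square roots and one singular value decomposition.

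\begin{theorem}\label{alg}
There is a deterministic algorithm that, given an $M\times M$ complex matrix $A$ and $0<\epsilon\le1/2$, runs in time $O(M^3+M\epsilon^{-O(1)})$ and returns a number $S$ with
\[
|S-\perm(A)|\le\epsilon\,\W(A).
\]
\end{theorem}

The algorithm does not compute $\W(A)$, which is NP-hard to approximate \cite{Me}. The gain over $\|A\|^M$ can be exponential. In section \ref{adjust} we give a matrix with $1\le\perm(A)\le\W(A)\le2$ for which every diagonal scaling of the bound in theorem \ref{gurvits} is at least $\epsilon(5/4)^M$. We then turn to other embeddings.

\begin{theorem}\label{embthm}
Let an embedding \eqref{emb} and $0<\epsilon\le1/2$ be given. Then $\perm(A)$ can be found to within $\epsilon\sqrt{\perm(P)\perm(Q)}$
\begin{enumerate}
\item[(a)] deterministically in time $O(M^3+M\epsilon^{-O(1)})$, if $P$ or $Q$ is diagonal;
\item[(b)] with probability at least $3/4$ in time polynomial in $M$ and $1/\epsilon$, if $P$ or $Q$ is positive definite with condition number at most $2$.
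\end{enumerate}
\end{theorem}

Part (a) removes both the factor $3^M$ and the randomness from the guarantee of \cite{MY}, and allows one block to be arbitrary. Part (b) is a short consequence of a log-concavity theorem of Barvinok \cite{B20}. Some condition on the blocks is needed, because the choice $P=Q=A$ is the NP-hard problem of \cite{Me}.

Since $\W(A)\le\|A\|^M$, theorem \ref{alg} contains a positive answer to the question of \cite{AH}. Likewise, theorem \ref{stab} implies the conjecture of \cite{BD}.

\begin{corollary}\label{bd}
There is an absolute $c>0$ such that $|\perm(A)|\le e^{-c\tau(A)}$ whenever $\|A\|\le1$.
\end{corollary}

The proofs rely on embeddings in which neither block is diagonal. One such embedding shows that a matrix with unit rows and nearly extremal permanent is close to a unitary matrix $V$. A second controls the permanent along the segment from $V$ to $A$. A third shows that the effect of the large singular values is accounted for by $\W(A)$. The algorithm then treats the singular values of $A-V$ scale by scale. We borrow Barvinok's continuation by a polynomial map \cite{B16}, the evaluation of permanents of low rank \cite{B96} and of the identity plus low rank (due to Gurvits, see \cite{AA}), and the use of concentration in Glynn's formula \cite{BD}. Dividing out the first two orders of a logarithm imitates the regularized determinants of \cite{S}. A related Gaussian truncation for dense matrices appears in \cite{Y}.

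Section \ref{background} collects standard tools. Section \ref{stability} proves theorem \ref{stab}, section \ref{algorithm} proves theorem \ref{alg}, and section \ref{adjust} proves theorem \ref{embthm}.

\section{Background}\label{background}

Constants denoted by $c,c_1,c_2,\dots$ are positive and absolute, as are the constants implied by $O(\cdot)$. We write $\|F\|_k$ for the $\ell_k$ norm of the singular values of $F$. Thus $\|F\|_1$ is the trace norm and $\|F\|_2$ is the Frobenius norm. Mirsky's inequality says that the ordered singular values of $F$ and $F'$ differ by at most $\|F-F'\|_2$ in $\ell_2$. Expectation is denoted by $\langle\cdot\rangle$.

Let $Z=(Z_1,\dots,Z_r)$ consist of independent standard complex Gaussians. The monomials $Z^\alpha$ are orthogonal, and $\langle|Z^\alpha|^2\rangle=\alpha!$. For $M\times r$ matrices $X$ and $Y$, Wick's formula (see \cite{B16,J}) gives
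\begin{align}
\perm(XY^*)&=\Big\langle\prod_i(XZ)_i\overline{(YZ)_i}\Big\rangle,\label{wick}\\
\perm(I+XY^*)&=\Big\langle\prod_i\big(1+(XZ)_i\overline{(YZ)_i}\big)\Big\rangle.\label{wick2}
\end{align}
Theorem \ref{mn} is the Cauchy--Schwarz inequality applied to \eqref{wick}.

Take $r=M$ and reweight the law of $Z$ by the density $\prod_j|Z_j|^2$. The coordinates remain independent. By \eqref{wick}, the variable $\prod_i(AZ)_i/Z_i$ now has mean $\perm(A)$ and second absolute moment $\W(A)^2$. This is the estimator mentioned in the introduction.

\begin{lemma}\label{basic}
Let $P,P',G$ be positive semidefinite.
\begin{enumerate}
\item[(a)] If $P\preceq P'$, then $0\le\perm(P)\le\perm(P')$.
\item[(b)] If all $G_{ii}\ge1$ and $0\le\theta\le1$, then $1\le\perm((1-\theta)I+\theta G)\le\perm(G)$.
\item[(c)] If $\|P\|<1$, then $\perm(I+P)\le\det(I-P)^{-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
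For (a), positivity follows from \eqref{wick}. Now apply theorem \ref{mn} to the embedding of $P$ with diagonal blocks $P'$ and $P$.

For (b), orthogonality of monomials gives $\langle|Z_1q(Z)|^2\rangle\ge\langle|q(Z)|^2\rangle$ for every polynomial $q$. By unitary invariance, $Z_1$ may be replaced by any linear form of norm at least $1$. Hence the principal subpermanents $\perm(G_{S,S})$ increase with $S$, which is an inequality of Marcus \cite{Ma}. Finally,
\[
\perm((1-\theta)I+\theta G)=\sum_S\theta^{|S|}(1-\theta)^{M-|S|}\perm(G_{S,S})
\]
is an average of these subpermanents.

For (c), write $P=XX^*$ and bound \eqref{wick2} by $\langle e^{|XZ|^2}\rangle=\det(I-P)^{-1}$.
\end{proof}

Next is a form of the Hanson--Wright inequality, with the usual proof by decoupling. Let $\mathbb T$ be the unit circle.

\begin{lemma}\label{hw}
If $x$ is uniform on $\mathbb T^M$ and $H$ is Hermitian with $\|H\|\le1/3$, then $\langle e^{x^*Hx}\rangle\le\exp(\tr H+8\|H\|_2^2)$.
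\end{lemma}

\begin{proof}
The quantity $x^*Hx-\tr H$ is the average over all subsets $S$ of $2\re(x_S^*Nx_{S^c})$, where $N=2H_{S,S^c}$. By Jensen's inequality it suffices to treat a single $S$. For $w\in\mathbb C$,
\[
\langle e^{2\re(\bar x_1w)}\rangle\le e^{|w|^2}=\langle e^{2\re(\bar Z_1w)}\rangle .
\]
So replacing first $x_S$ and then $x_{S^c}$ by Gaussians can only increase the exponential moment. The result is $\det(I-N^*N)^{-1}$, which is at most $e^{2\|N\|_2^2}$ because $\|N\|^2\le1/2$.
\end{proof}

Let $\Omega\subset\mathbb C$ be the union of the discs $|t-\theta|^2<\theta(1-\theta)/5$ over $\theta\in[\frac1{10},\frac9{10}]$. It is a bounded open set containing $[0,1]$.

\begin{lemma}\label{cont}
There are absolute constants $\beta,\lambda>1$ and weights $w_{kj}$ for $0\le j\le k$, computable in time polynomial in $k$, such that $|w_{kj}|\le\lambda^j$ and every polynomial $f(t)=\sum_jf_jt^j$ satisfies
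\[
\Big|f(1)-\sum_{j\le k}w_{kj}f_j\Big|\le\frac{\beta^{-k}}{\beta-1}\sup_\Omega|f| .
\]
\end{lemma}

\begin{proof}
By \cite[Lemma 2.2.3]{B16}, for any neighborhood of $[0,1]$ there are $\beta>1$ and a polynomial $\varphi$ with $\varphi(0)=0$ and $\varphi(1)=1$ that maps the disc $|z|\le\beta$ into that neighborhood. Fix such a $\varphi$ for $\Omega$, and let $w_{kj}$ be the sum of the coefficients of $\varphi^j$ of degree at most $k$. Then $\sum_{j\le k}w_{kj}f_j$ is the Taylor polynomial of degree $k$ of $f\circ\varphi$, evaluated at $1$. Cauchy's estimate bounds the remainder.
\end{proof}

\section{The Stability Theorem}\label{stability}

\subsection{The permanent near the identity}

We need Taylor estimates for $\log\perm(I+F)$ whose constants do not depend on $M$. Put $p(U)=\perm(I+U/3)$, with $p=1$ for the empty matrix.

\begin{lemma}\label{ratio}
Let $U$ be a square matrix with $\|U\|<1$. Then $p(U)\ne0$. If $U'$ is obtained from $U$ by deleting a row and the corresponding column, then $|p(U)/p(U')-1|\le1/3$.
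\end{lemma}

\begin{proof}
We induct on the size of $U$, the case of size one being clear. Let the deleted index be the first one, and let a prime denote its deletion. Split off the last index:
\[
U=\begin{bmatrix}U_0&v\\u^T&a\end{bmatrix},\qquad U_w=U_0+\frac{w}{1-wa}\,vu^T\quad(|w|<1).
\]
Given $x$, put $z=u^Tx/(1-wa)$. Then $U$ maps $(x,wz)$ to $(U_wx,z)$, and therefore $\|U_w\|\le\|U\|<1$. By induction,
\[
p(U_w)=p(U_w')\big(1+\phi(w)/3\big),
\]
where $\phi$ is holomorphic on the unit disc and $|\phi|\le1$. Expansion along the last row and column gives
\[
p(U)=(1+a/3)\,p(U_0)+\tfrac13\,\partial_wp(U_w)\big|_{w=0},
\]
and the same identity holds with primes. Combining these three identities,
\[
p(U)=p(U')\big(1+\phi(0)/3\big)+\tfrac19\,p(U_0')\,\partial_w\phi(0).
\]
By induction, $|p(U')|\ge\frac23|p(U_0')|>0$. The Schwarz--Pick lemma gives $|\partial_w\phi(0)|\le1-|\phi(0)|^2$. As in the classical proof of Bohr's inequality, we conclude that
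\[
3\,|p(U)/p(U')-1|\le|\phi(0)|+\tfrac12\big(1-|\phi(0)|^2\big)\le1 .
\]
In particular $p(U)\neq0$.
\end{proof}

Thus $\Lambda(F)=\log\perm(I+F)$ is holomorphic on $\|F\|<1/3$, with $\Lambda(0)=0$. Its Taylor polynomial of degree two is
\[
T(F)=\tr F+\tfrac12\tr F^2-\sum_iF_{ii}^2 .
\]

\begin{proposition}\label{local}
If $\|F\|,\|F'\|\le1/5$, then
\begin{align}
|\Lambda(F)-\Lambda(F')|&\le75\,\|F-F'\|_1,\label{first}\\
|\Lambda(F)-\tr F|&=O(\|F\|_2^2),\label{second}\\
|\Lambda(F)-T(F)|&=O(\|F\|_3^3).\label{third}
\end{align}
Moreover, if $0\preceq Q\preceq\frac65I$, then
\begin{equation}\label{psd}
\perm(Q)\le\exp\big(\tr(Q-I)+O(\|Q-I\|_2^2)\big).
\end{equation}
\end{proposition}

\begin{proof}
Let $\|F\|\le1/4$ and let $u,v$ be unit vectors. The matrix
\[
U=\begin{bmatrix}3F&v/5\\u^T/5&0\end{bmatrix}
\]
has norm less than $1$, and $p(U)/p(3F)-1=D\Lambda(F)[vu^T]/225$. Lemma \ref{ratio} and the singular value decomposition give $|D\Lambda(F)[H]|\le75\|H\|_1$ for all $H$. This proves \eqref{first}.

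Now let $\|F\|\le1/5$ and $k\in\{2,3\}$. Cauchy's estimate in the directions $H_2,\dots,H_k$ yields
\[
|D^k\Lambda(F)[H_1,\dots,H_k]|=O\big(\|H_1\|_1\|H_2\|\cdots\|H_k\|\big).
\]
By symmetry the trace norm can be placed on any argument. Write $H=\sum_ls_lu_lv_l^*$ over its nonzero singular values, and set
\[
H(z)=\sum_ls_l^{kz}u_lv_l^*,\qquad\Phi(z_1,\dots,z_k)=D^k\Lambda(F)[H(z_1),\dots,H(z_k)].
\]
By the three lines theorem, $\log\sup_{y\in\mathbb R^k}|\Phi(x+iy)|$ is convex in $x\in\mathbb R^k$. The supremum is $O(\|H\|_k^k)$ when $x$ is a standard basis vector, hence also at $x=(1/k,\dots,1/k)$. So $|D^k\Lambda(F)[H,\dots,H]|=O(\|H\|_k^k)$, and Taylor's theorem gives \eqref{second} and \eqref{third}.

For \eqref{psd}, replace each eigenvalue of $Q$ below $4/5$ by $1$. This does not decrease the permanent, and it adds at most $5\|Q-I\|_2^2$ to the trace. Then apply \eqref{second}.
\end{proof}

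\subsection{Distance to a unitary matrix}

The embedding with blocks $AA^*$ and $I$ is not optimal. We gain by moving a little of the correlation from the first block to the second.

\begin{proposition}\label{sing}
If $A$ has unit rows and singular values $\sigma_1,\dots,\sigma_M$, then
\[
|\perm(A)|\le\exp\Big(-c_1\sum_i(\sigma_i-1)^2\Big)\W(A).
\]
\end{proposition}

\begin{proof}
Let $0<\eta\le1/10$, and put
\[
P=\eta I+(1-\eta)AA^*,\qquad Q=q(A^*A),\qquad q(s)=1+2\eta\,\frac{s-1}{s+1}.
\]
For $s\ge0$ we have
\[
\frac{s}{\eta+(1-\eta)s}=1+\frac{\eta(s-1)}{1+(1-\eta)(s-1)}\le1+\frac{\eta(s-1)}{1+\frac12(s-1)}=q(s).
\]
Hence $Q\succeq A^*P^{-1}A$, so $P$ and $Q$ are the blocks of an embedding of $A$. Lemma \ref{basic}(b) gives $\perm(P)\le\W(A)^2$.

Let $b=\sum_i(\sigma_i^2-1)^2/(\sigma_i^2+1)$, and note that $b\ge\sum_i(\sigma_i-1)^2$. Since
\[
2\,\frac{s-1}{s+1}=(s-1)-\frac{(s-1)^2}{s+1}\qquad\text{and}\qquad\sum_i\sigma_i^2=M,
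\]
we have $\tr(Q-I)=-\eta b$. Also $\|Q-I\|_2^2\le4\eta^2b$. If $\eta$ is a small enough absolute constant, \eqref{psd} gives $\perm(Q)\le e^{-\eta b/2}$. Theorem \ref{mn} finishes the proof.
\end{proof}

\subsection{Controlling the large singular values}

For an integer $K\ge1$, call a pair $(A,V)$ \emph{$K$-close} if $V$ is unitary, every row of $A$ has length at least $1$, and $E=A-V$ satisfies
\[
\|E\|_2^2\le K,\qquad|\tr(EV^*)|\le K .
\]
Here $\|E\|$ may be as large as $\sqrt K$, and $\W(A)$ need not be bounded in terms of $K$. In this subsection we write $N=EV^*$, so that $AA^*=I+N+N^*+EE^*$.

\begin{proposition}\label{segment}
If $(A,V)$ is $K$-close, then $|\perm(V+tE)|\le e^{O(K)}\W(A)$ for all $t\in\Omega$.
\end{proposition}

\begin{proof}
Choose $\theta\in[\frac1{10},\frac9{10}]$ with $|t-\theta|^2<\theta(1-\theta)/5$, and put
\[
P=(1-\theta)I+\theta AA^*=(V+\theta E)(V+\theta E)^*+\theta(1-\theta)EE^* .
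\]
Writing $V+tE=(V+\theta E)+(t-\theta)E$, we get $(V+tE)(V+tE)^*\preceq\frac65P$ from the Cauchy--Schwarz inequality. Let $Y=P^{-1/2}(V+tE)$ and $Q=Y^*Y$. Then $Q\preceq\frac65I$, and $P,Q$ are the blocks of an embedding of $V+tE$. Since $\perm(P)\le\W(A)^2$, it remains to show that $\perm(Q)\le e^{O(K)}$.

The singular values of $A$ satisfy $\sum_i(\sigma_i-1)^2\le K$ and $|\sum_i(\sigma_i^2-1)|\le3K$. The matrix $F=P^{-1/2}-I$ has eigenvalues $\psi(\sigma_i)$, where $\psi(\sigma)=(1-\theta+\theta\sigma^2)^{-1/2}-1$. Uniformly in $\sigma\ge0$ and in $\theta$,
\[
|\psi(\sigma)|=O(\min\{1,|\sigma-1|\}),\qquad\big|\psi(\sigma)+\tfrac\theta2(\sigma^2-1)\big|=O((\sigma-1)^2).
\]
So $\|F\|=O(1)$ and $\|F\|_2^2+|\tr F|=O(K)$. It follows that
\[
H:=YV^*-I=F+tN+tFN
\]
satisfies $\|H\|_2^2+|\tr H|=O(K)$. Also $\|H\|\le\|Y\|+1\le3$. Since $V(Q-I)V^*=H+H^*+H^*H$, both $|\tr(Q-I)|$ and $\|Q-I\|_2^2$ are $O(K)$. Now use \eqref{psd}.
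\end{proof}

The next lemma passes from small perturbations of rank one to arbitrary perturbations. Put $\kappa=e^{10}$, and for an $M\times M$ matrix $B$ define
\[
m(B)=\max\{|\perm(B+ab^T)|:a,b\in\mathbb C^M,\ |a||b|\le1/10\}.
\]
By \eqref{first},
\begin{equation}\label{mB}
m(B)\le e^8|\perm(B)|\qquad\text{if }\|B-I\|\le1/10 .
\end{equation}

\begin{lemma}\label{lowrank}
For every $B$ and all $M\times r$ matrices $X,Y$,
\[
|\perm(B+XY^*)|^2\le m(B)^2\perm(I+\kappa XX^*)\perm(I+\kappa YY^*).
\]
\end{lemma}

\begin{proof}
Define
\[
\Psi_k(a,b)=\sum_{|S|=|S'|=k}\perm(B_{S^c,S'^c})\prod_{i\in S}a_i\prod_{j\in S'}b_j,\qquad\Psi=\sum_k\Psi_k .
\]
The Laplace expansion of the permanent of a sum, together with \eqref{wick}, gives
\[
\perm(B+tab^T)=\sum_kk!\,t^k\Psi_k(a,b),\qquad\perm(B+XY^*)=\big\langle\Psi(XZ,\overline{YZ})\big\rangle .
\]
By the first identity and Cauchy's estimate, $|\Psi_k(a,b)|\le m(B)(10|a||b|)^k/k!$. Hence $|\Psi(a,b)|\le m(B)e^{5|a|^2+5|b|^2}$.

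The function $\Psi$ is affine in each coordinate. An affine function $\ell$ satisfies $|\ell(z)|\le|z|\max_{|w|=1}|\ell(w)|$ when $|z|\ge1$. We apply this to each coordinate of modulus greater than $1$. For the other coordinates we use $e^{10s}\le1+\kappa s$, valid for $0\le s\le1$. This gives
\[
|\Psi(a,b)|^2\le m(B)^2\prod_i(1+\kappa|a_i|^2)\prod_j(1+\kappa|b_j|^2).
\]
The lemma follows from the second identity, the Cauchy--Schwarz inequality and \eqref{wick2}.
\end{proof}

A third embedding converts this upper bound into a lower bound for $\W(A)$.

\begin{lemma}\label{lower}
Let $c_2=1/(80\kappa)$. If $(A,V)$ is $K$-close, then $\perm(I+c_2EE^*)\le e^{O(K)}\W(A)^2$.
\end{lemma}

\begin{proof}
Write $AA^*=I+H+\frac12EE^*$, where $H=\frac12(N+2I)(N+2I)^*-2I$. Then $\tr H\ge-2K$. The eigenvalues of $H$ are $h_i=s_i^2/2-2$, where the singular values $s_i$ of $N+2I$ satisfy $\sum_i(s_i-2)^2\le K$. If $h_i\le2$ then $|h_i|\le3|s_i-2|$, and if $h_i>2$ then $h_i\le3(s_i-2)^2$.

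Replace the eigenvalues of $H$ that exceed $2$ by $0$, and call the result $40F$. Then $\|F\|\le1/20$, $\|F\|_2^2\le K$ and $\tr F\ge-K$. Furthermore,
\[
P:=I+F+\tfrac1{80}EE^*\preceq\tfrac{39}{40}I+\tfrac1{40}AA^*,
\]
so $\perm(P)\le\W(A)^2$. The matrix $B=(I+F)^{-1}=I-F+F^2(I+F)^{-1}$ has $m(B)\le e^{O(K)}$, by \eqref{mB} and \eqref{psd}. Now consider
\[
\begin{bmatrix}I+F&I\\I&B\end{bmatrix}+\begin{bmatrix}\frac1{80}EE^*&c_2EE^*\\c_2EE^*&80c_2^2EE^*\end{bmatrix}.
\]
Both summands are positive semidefinite, so this is an embedding of $I+c_2EE^*$. Theorem \ref{mn} and lemma \ref{lowrank} give
\begin{align*}
\perm(I+c_2EE^*)^2&\le\perm(P)\perm(B+80c_2^2EE^*)\\
&\le\W(A)^2e^{O(K)}\perm(I+80\kappa c_2^2EE^*).
\end{align*}
Since $80\kappa c_2^2=c_2$, we may cancel the last factor.
\end{proof}

For a $K$-close pair, let $\Pi$ be the orthogonal projection onto the span of the first $\min\{K,M\}$ right singular vectors of $E$, and put $R=E-E\Pi$. Then $\|E\Pi\|_1\le K$, and
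\begin{equation}\label{R}
\|R\|\le1,\qquad\|R\|_2^2\le K,\qquad|\tr(RV^*)|\le2K .
\end{equation}
Fix an absolute constant $t_0\in(0,1/40]$ with $2\kappa^2t_0^2\le c_2$.

\begin{proposition}\label{remove}
If $(A,V)$ is $K$-close and $|t|\le t_0$, then for every matrix $B$,
\[
|\perm(B+tE\Pi)|\le e^{O(K)}\,m(B)\,\W(A).
\]
\end{proposition}

\begin{proof}
Apply lemma \ref{lowrank} with $X=\sqrt{2\kappa}\,tE$ and $Y=\Pi/\sqrt{2\kappa}$. We have $\kappa XX^*\preceq c_2EE^*$, so lemma \ref{lower} bounds the first permanent. The second is $\perm(I+\Pi/2)$, which is at most $2^K$ by lemma \ref{basic}(c).
\end{proof}

\subsection{From unitary matrices to permutations}

For a unitary matrix $V$, put $d(V)=\sum_i(1-\max_j|V_{ij}|^2)$. Entries with $|V_{ij}|^2>1/2$ lie in distinct rows and columns. Extending their positions to a permutation shows that $\delta(V)\le2d(V)$.

\begin{lemma}\label{unitary}
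If $V$ is unitary and $\|F\|\le1/8$, then
\[
|\perm(V+F)|\le\exp\Big(-c_3\,d(V)+O\big(1+\|F\|_2^2+|\tr(FV^*)|\big)\Big).
\]
\end{lemma}

\begin{proof}
Let $x$ be uniform on $\mathbb T^M$ and let $y=(V+F)x$. Glynn's formula \cite{Gl,BD} says that $\perm(V+F)=\langle\prod_i\bar x_iy_i\rangle$. Let $\rho(y)$ be the Euclidean distance from $y$ to $\mathbb T^M$, so that $\rho(y)^2=\sum_i(|y_i|-1)^2$. From $s\le e^{s-1}$ and $\rho(y)^2\ge\frac12\rho(Vx)^2-|Fx|^2$ we get
\[
\prod_i|y_i|\le\exp\big(\tfrac12(|y|^2-M)-\tfrac12\rho(y)^2\big)\le\exp\big(\tfrac12x^*Hx-\tfrac14\rho(Vx)^2\big),
\]
where $H=V^*F+F^*V+2F^*F$ has norm at most $1/3$. Write $\rho=\rho(Vx)$. By the Cauchy--Schwarz inequality and lemma \ref{hw}, it suffices to show that $\langle e^{-\rho^2/2}\rangle=O(e^{-c\,d(V)})$.

The function $\rho$ is $1$-Lipschitz in $x$, and $x$ is an $O(1)$-Lipschitz image of a standard Gaussian vector. Gaussian concentration therefore gives $\Pr(|\rho-\langle\rho\rangle|>s)\le2e^{-cs^2}$. Hence $\langle\rho\rangle^2\ge\langle\rho^2\rangle-O(1)$ and
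\[
\langle e^{-\rho^2/2}\rangle\le e^{-\langle\rho\rangle^2/8}+2e^{-c\langle\rho\rangle^2/4}.
\]
It remains to bound $\langle\rho^2\rangle$ below by a constant multiple of $d(V)$.

Fix $i$, and put $\xi=|(Vx)_i|^2-1$ and $\nu=1-\sum_j|V_{ij}|^4$. Note that $1\ge\nu\ge1-\max_j|V_{ij}|^2$. We may assume $\nu>0$. We have $\xi=x^*H_0x$ for a Hermitian $H_0$ with zero diagonal, and $\langle\xi^2\rangle=\|H_0\|_2^2=\nu$. Lemma \ref{hw}, applied to $\pm H_0/(3\sqrt\nu)$, gives $\langle\xi^4\rangle=O(\nu^2)$. By the Paley--Zygmund inequality, $|\xi|\ge\sqrt\nu/2$ with probability bounded below by an absolute constant. On this event $\big||(Vx)_i|-1\big|\ge\sqrt\nu/5$. Summing over $i$ gives the required bound.
\end{proof}

\begin{proof}[Proof of theorem \ref{stab}]
Both sides scale in the same way when a row is rescaled, so assume that the rows are unit vectors. Let $V$ be a unitary polar factor of $A$, let $E=A-V$, and put $\Delta=\|E\|_2^2=\sum_i(\sigma_i-1)^2$. Since $\sum_i\sigma_i^2=M$, we have $\tr(EV^*)=-\Delta/2$. So $(A,V)$ is $K$-close with $K=\lfloor\Delta\rfloor+1$.

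Let $f(t)=\perm(V+tE)$. For $|t|\le t_0$, lemma \ref{unitary} and \eqref{R} give $m(V+tR)\le e^{O(K)-c_3d(V)}$. By proposition \ref{remove} and Cauchy's estimate, the coefficients of $f$ satisfy
\[
|f_j|\le t_0^{-j}e^{O(K)-c_3d(V)}\W(A).
\]
Proposition \ref{segment} and lemma \ref{cont} now show that for every $k\ge0$,
\[
|\perm(A)|=|f(1)|\le e^{O(K)}\big(\beta^{-k}+e^{O(k)-c_3d(V)}\big)\W(A).
\]
Taking $k=\lfloor c\,d(V)\rfloor$ with $c$ small, we obtain
\[
|\perm(A)|\le e^{O(\Delta+1)-c_4d(V)}\W(A).
\]
Take a weighted geometric mean of this bound and the bound of proposition \ref{sing}, giving this one a small constant weight. The result is $|\perm(A)|\le e^{O(1)-c_5(\Delta+d(V))}\W(A)$. The triangle inequality in the Frobenius norm gives $\delta(A)\le\Delta+2\delta(V)\le\Delta+4d(V)$. Hence, for some $c_0\in(0,1]$,
\[
|\perm(A)|\le e^{O(1)-c_0\delta(A)}\W(A).
\]

To remove the term $O(1)$, apply this inequality to the direct sum of $n$ copies of $A$. The permanent and $\W$ are raised to the power $n$. The quantity $\delta$ is multiplied by $n$, because the positions that a permutation uses inside a block extend to a permutation of that block. Take $n$th roots and let $n\to\infty$.
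\end{proof}

\begin{remark}\label{sharp}
Suppose $A$ has unit rows, a nonnegative diagonal, and $\|A-I\|\le1/15$. Then $\|A-I\|_2^2=2\delta(A)$ and $\tr(A-I)=-\delta(A)$. Applying \eqref{second} to $A-I$ and to $AA^*-I$ gives $|\perm(A)|\ge e^{-O(\delta(A))}\W(A)$. So on this whole class, theorem \ref{stab} is sharp up to the value of $c_0$.
\end{remark}

\begin{proof}[Proof of corollary \ref{bd}]
We may assume that no row vanishes. Put $H=I-AA^*$. Then $0\preceq H\preceq I$, so $\|H\|_2^2\le\tr H$. For a small absolute $\eta>0$, lemma \ref{basic}(a) and \eqref{psd} give
\[
\W(A)^2\le\perm(I-\eta H)\le e^{-\eta\tr H/2}.
\]
Moreover $\tau(A)\le\delta(A)+\sum_i(1-|A_i|)\le\delta(A)+\tr H$. Now apply theorem \ref{stab}.
\end{proof}

\section{The Algorithm and Analysis}\label{algorithm}

By theorem \ref{stab}, zero is an acceptable answer unless $\delta(A)=O(\log(1/\epsilon))$. We therefore first treat a $K$-close pair $(A,I)$.

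\subsection{Grading the singular values}

Write $E=A-I=\sum_ls_lu_lv_l^*$ with $s_1\ge s_2\ge\cdots$, so that $s_l^2\le K/l$. Give the index $l$ the level $d_l=\max\{0,\lceil\log_2(l/K)\rceil\}$. A level $d\ge1$ contains at most $2^{d-1}K$ indices, and each has $s_l^2\le2^{1-d}$. Define
\[
R(\zeta)=\sum_{l>K}\zeta^{d_l}s_lu_lv_l^*,\qquad g(t,\zeta)=\perm\big(I+tE\Pi+tR(\zeta)\big).
\]
Then $R(1)=R$ and $g(1,1)=\perm(A)$. The purpose of the grading is that the low coefficients of $g$ can be computed exactly.

\begin{proposition}\label{dp}
Given the singular value decomposition of $E$, all coefficients of $g$ of total degree at most $L$ can be computed in time $Me^{O(K+L)}$.
\end{proposition}

\begin{proof}
Let $a_{\alpha,\alpha'}$ be the coefficient of $x^\alpha y^{\alpha'}$ in
\[
\prod_{i=1}^M\Big(1+\Big(\sum_ls_l(u_l)_i\,x_l\Big)\Big(\sum_l\overline{(v_l)_i}\,y_l\Big)\Big).
\]
By \eqref{wick2},
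\[
g(t,\zeta)=\sum_\alpha\alpha!\,a_{\alpha,\alpha}\,t^{\sum_l\alpha_l}\,\zeta^{\sum_ld_l\alpha_l}.
\]
So we only need exponents in the set $\mathcal A=\{\alpha:\sum_l(1+d_l)\alpha_l\le L\}$. Since $\sum_l4^{-1-d_l}\le3K/8$,
\[
|\mathcal A|\le4^L\prod_l\big(1-4^{-1-d_l}\big)^{-1}\le4^Le^K .
\]
The set $\mathcal A$ is closed under decreasing a coordinate. We may therefore multiply the $M$ factors one at a time, keeping only the monomials with $(\alpha,\alpha')\in\mathcal A\times\mathcal A$. Fewer than $|\mathcal A|$ indices $l$ occur in $\mathcal A$, so each multiplication costs $|\mathcal A|^{O(1)}$.
\end{proof}

To truncate in $\zeta$ we need a bound outside the unit disc. There $\|R(\zeta)\|_2$ is no longer controlled by $K$, but $\|R(\zeta)\|_3$ still is. We therefore divide out the first two orders of the logarithm, and consider the entire function
\[
h(t,\zeta)=g(t,\zeta)\,e^{-T(tR(\zeta))}.
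\]

\begin{proposition}\label{hbound}
If $|t|\le t_0$ and $|\zeta|\le2^{1/8}$, then $|h(t,\zeta)|\le e^{O(K)}\W(A)$.
\end{proposition}

\begin{proof}
The singular values of $R(\zeta)$ at level $d$ are at most $2^{1/2-3d/8}$. Hence $\|R(\zeta)\|\le2$ and
\[
\|R(\zeta)\|_3^3\le\sum_{d\ge1}2^{d-1}K\cdot2^{3/2-9d/8}\le16K .
\]
Put $B=I+tR(\zeta)$, so that $\|B-I\|\le1/20$. By \eqref{mB} and \eqref{third}, we have $m(B)\le e^{O(K)}|e^{T(tR(\zeta))}|$. Now apply proposition \ref{remove}.
\end{proof}

\subsection{The algorithm}

The input is a matrix $A$ and an accuracy $\epsilon$. The integers $k$ and $n$ below are constant multiples of $K$, chosen in the proof.

\begin{enumerate}
\item If $A$ has a zero row, return $0$. Otherwise normalize the rows, and find $\delta(A)$ and a minimizer $\pi$ in \eqref{delta} by solving an assignment problem.
\item Choose an integer $K=O(\log(1/\epsilon))$ with $K\ge2c_0^{-1}\log(1/\epsilon)$. If $\delta(A)>K/2$, return $0$.
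\item Permute the columns so that $\pi$ is the identity, and multiply the rows by phases so that the diagonal is nonnegative. Compute the singular value decomposition of $E=A-I$.
\item Write $h(t,\zeta)=\sum_ih_i(t)\zeta^i$. Compute the Taylor coefficients $\tilde f_0,\dots,\tilde f_k$ at $t=0$ of
\[
\tilde f(t)=e^{T(tR)}\sum_{i\le n}h_i(t).
\]
\item Return $\sum_{j\le k}w_{kj}\tilde f_j$, corrected by the row factors from steps 1 and 3.
\end{enumerate}

\begin{proof}[Proof of theorem \ref{alg}]
Multiplying a row by $z$ multiplies $\perm(A)$ by $z$ and $\W(A)$ by $|z|$. Permuting columns changes neither. So we may work with the normalized matrix. If the algorithm stops at step 2, its answer is valid by theorem \ref{stab}. Otherwise, after step 3 we have $\|E\|_2^2=2\delta(A)$ and $\tr E=-\delta(A)$, so $(A,I)$ is $K$-close.

Let $f(t)=\perm(I+tE)=e^{T(tR)}h(t,1)$. For $|t|\le t_0$, the bounds \eqref{R} give $|T(tR)|=O(K)$. Proposition \ref{hbound} and Cauchy's estimate in $\zeta$ then give
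\[
|f(t)-\tilde f(t)|\le e^{O(K)}2^{-n/8}\W(A)\qquad(|t|\le t_0).
\]
Cauchy's estimate in $t$ gives $|f_j-\tilde f_j|\le t_0^{-j}e^{O(K)}2^{-n/8}\W(A)$. By proposition \ref{segment} and lemma \ref{cont},
\[
\Big|\perm(A)-\sum_{j\le k}w_{kj}\tilde f_j\Big|\le e^{O(K)}\big(\beta^{-k}+e^{O(k)}2^{-n/8}\big)\W(A).
\]
Choose first $k$ and then $n$ to be sufficiently large constant multiples of $K$. The right side is then at most $e^{-K}\W(A)\le\epsilon\W(A)$.

Steps 1 to 3 take time $O(M^3)$. The polynomial $R(\zeta)$ has $O(1+\log M)$ matrix coefficients, so $T(tR(\zeta))$ can also be formed in time $O(M^3)$. Step 4 uses only this polynomial and the coefficients of $g$ of total degree at most $k+n$. By proposition \ref{dp}, these cost $Me^{O(K)}=M\epsilon^{-O(1)}$. The remaining operations on truncated power series take time polynomial in $K$.
\end{proof}

\begin{remark}
Suppose that $\perm(A)\neq0$ and that a bound $r\ge\W(A)^2/|\perm(A)|^2$ is known. The Gaussian estimator of section \ref{background} then reaches relative error $\epsilon$ with $O(r/\epsilon^2)$ samples. Theorem \ref{alg}, run with accuracy $\epsilon/\sqrt r$, reaches it deterministically in time polynomial in $M$, $r$ and $1/\epsilon$.
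\end{remark}

\section{Adjusting the Covariance}\label{adjust}

Replacing $A$ by $A^*$ exchanges $P$ and $Q$ and conjugates the permanent. So in theorem \ref{embthm} we may assume that the hypothesis holds for $Q$.

\subsection{One diagonal block}

\begin{proof}[Proof of theorem \ref{embthm}(a)]
If some $Q_{jj}$ vanishes, then so does the $j$th column of $A$, and we return $0$. Otherwise, apply theorem \ref{alg} to $AQ^{-1/2}$ and multiply the answer by $\sqrt{\det Q}$. The error is at most $\epsilon\sqrt{\perm(AQ^{-1}A^*)\det Q}$. Positivity of \eqref{emb} means that $AQ^{-1}A^*\preceq P$. The claim follows from lemma \ref{basic}(a) and $\det Q=\perm(Q)$.
\end{proof}

When both blocks are diagonal, the error is $\epsilon(\prod_iC_{ii})^{1/2}$. For real $A$, an optimal solution of the semidefinite program in \cite[Section 4]{MY} is such an embedding with $\tr C\le2K_G\|A\|_{\infty\to1}$, where $K_G$ is Grothendieck's constant. Given that solution, we obtain the error $\epsilon(K_G\|A\|_{\infty\to1}/M)^M$ deterministically.

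The freedom to take $P$ non-diagonal matters. Let $J$ be the all-ones matrix and let $A=I+J/(4M)$. Then $AA^*=I+9J/(16M)$, and lemma \ref{basic}(c) gives
\[
1\le\perm(A)\le\W(A)\le4/\sqrt7 .
\]
On the other hand, let $D$ and $D'$ be positive diagonal matrices of determinant $1$. All row and column sums of $A$ equal $5/4$, so the weighted arithmetic-geometric mean inequality gives
\[
\|DAD'\|\ge\frac1M\sum_{i,j}D_{ii}A_{ij}D'_{jj}\ge\frac54 .
\]
Thus no diagonal scaling brings the bound of theorem \ref{gurvits} below $\epsilon(5/4)^M$. Equivalently, $(\prod_iC_{ii})^{1/2}\ge(5/4)^M$ for every embedding of $A$ in which both blocks are diagonal.

\subsection{One well-conditioned block}

\begin{proof}[Proof of theorem \ref{embthm}(b)]
Multiplying $Q$ and $P$ by reciprocal scalars, we may assume that $Q=I+LL^*$ with $\|L\|\le1$. Let $Z,Z'$ be independent standard complex Gaussian vectors, and put $Y=Z'+LZ$ and $X=AQ^{-1}Y$. Then $\langle YY^*\rangle=Q$, $\langle XY^*\rangle=A$ and $\langle XX^*\rangle=AQ^{-1}A^*\preceq P$.

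Reweight the law of $(Z,Z')$ by the density $\prod_j|Y_j|^2/\perm(Q)$. By \eqref{wick}, under the new law the variable $\mu=\prod_iX_i/Y_i$ satisfies
\[
\langle\mu\rangle=\frac{\perm(A)}{\perm(Q)},\qquad\langle|\mu|^2\rangle\le\frac{\perm(P)}{\perm(Q)} .
\]
The new marginal density of $Z$ is proportional to $e^{-|z|^2}\prod_j(1+|(Lz)_j|^2)$. Barvinok \cite{B20} proved that this function is log-concave when $\|L\|\le1$. Hence the algorithms of \cite{LV} sample it to within total variation $\eta$, and find $\perm(Q)$ to relative error $\eta$ with high probability, in time polynomial in $M$ and $1/\eta$.

Given $Z$, the $Z'_j$ are independent, with densities proportional to $|w+b_j|^2e^{-|w|^2}$, where $b=LZ$. Each can be drawn by rejection from the density proportional to $(|w|^2+|b_j|^2)e^{-|w|^2}$, with acceptance probability $1/2$.

By Chebyshev's inequality, the mean of $n=O(\epsilon^{-2})$ exact samples of $\mu$ is within $\frac\epsilon3\sqrt{\perm(P)/\perm(Q)}$ of $\langle\mu\rangle$ with probability at least $0.9$. Using approximate samples, each within total variation $1/(100n)$, changes this probability by at most $0.01$. Multiply the sample mean by an estimate of $\perm(Q)$ that has relative error at most $\epsilon/3$ with probability $0.99$. By theorem \ref{mn}, the total error is at most $\epsilon\sqrt{\perm(P)\perm(Q)}$ with probability at least $3/4$.
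\end{proof}

The choice $Q=I$, $P=AA^*$ recovers the accuracy of theorem \ref{gurvits}. For positive definite $A$ of condition number at most $2$, the choice $P=Q=A$ recovers the multiplicative guarantee of \cite{B20}.

\section{Discussion}

We have shown that the second moment of the Gaussian estimator exceeds its squared mean by a factor that is at least exponential in $\delta(A)$, and that the error $\epsilon\W(A)$ can be reached without sampling. The constants have not been optimized. In particular, the exponent of $1/\epsilon$ is large, and we make no claim of practical speed.

Theorem \ref{embthm} takes the embedding as part of its input. We do not know how to compete deterministically with the best diagonal $Q$ when it is not supplied. We also do not know whether part (b) can be made deterministic.

Finally, the estimators in Glynn's formula can have second moment smaller than $\W(A)^2$, and our algorithm is not guaranteed to match them in that case. For random signs the analogue of theorem \ref{stab} is false: for $\left[\begin{smallmatrix}1&s\\-s&1\end{smallmatrix}\right]$ the estimator is the constant $1-s^2$. It would be interesting to describe all matrices for which these estimators have small relative variance.

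\end{document}
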